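# The cost of overcompleteness for Gaussian-Bernoulli RBMs on the Stiefel manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian-Bernoulli restricted Boltzmann machine (RBM) with $N$ visible units and at most $N$ hidden units has a closed-form likelihood if its weights are $W=DA$, with $D=\mathrm{diag}(d_i)$ and $A$ on the Stiefel manifold. We determine the worst-case cost of having $N+r$ hidden units, where $A$ now has orthonormal columns. Let $\beta=\max_i d_i^2/4>1$. The log-likelihood can be approximated to any accuracy in randomized time $(1+(\beta-1)^2)^{O(r)}$ times a polynomial. Under the randomized Gap Exponential Time Hypothesis, this exponent is optimal. In randomized polynomial time one can achieve an additive error of order $r(\beta-1)^2/\beta$, and a matching bound is NP-hard to beat. Both results are tight up to constant factors that do not depend on $\beta$.

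## 1 Introduction

Maximum likelihood (ML) learning of a restricted Boltzmann machine (RBM) requires a normalization constant that is a sum over exponentially many states. Karakida, Okada and Amari [1] showed that, for Gaussian visible units, this sum factorizes when the weight matrix is a diagonal matrix times a point of the Stiefel manifold. Their method needs the number $M$ of hidden units to be at most the number $N$ of visible units, so it cannot learn overcomplete features. The Stiefel constraint and its geodesic update still make sense for $M=N+r$, with orthonormal columns in place of orthonormal rows. It is therefore natural to ask how large $r$ can be before the likelihood becomes intractable.

The hidden units of such an RBM form an Ising model whose coupling eigenvalues lie in an interval of length $\beta=\max_i d_i^2/4$. These models are tractable for $\beta<1$ [2, 3], and up to $\beta=1+O(M^{-1/2})$ [4]. Beyond this range, the method of [5] for negative low-rank couplings has a running time bound whose exponent here is at least of order $r(\beta-1)$. For general Ising models, hardness at fixed $\beta>1$ was supported by average-case evidence in [6] and proved in [7]. It was recently extended to $\beta=1+M^{-1/2+a}$, with an additive error $M^{c(a)}$ for some $c(a)>0$ [8].

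In this study, we show that two functions govern the problem:
$$\Lambda(\beta)=\ln\bigl(1+(\beta-1)_+^2\bigr),\qquad \Gamma(\beta)=(\beta-1)_+^2/\beta. \tag{1}$$
Up to polynomial factors, accurate evaluation of the log-likelihood takes worst-case time $\exp\Theta(r\Lambda)$, where the lower bound assumes the randomized Gap Exponential Time Hypothesis (Gap-ETH). The best error attainable in randomized polynomial time is $\Theta(r\Gamma)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

For polynomially bounded $r$ and $\beta>1$, the tractability found in [1] thus extends to $N+O(\ln N/\Lambda)$ hidden units. Under Gap-ETH it fails at $N+\omega(\ln N/\Lambda)$. For general Ising models, we also obtain the optimal error exponent $c(a)=2a$ in the theorem of [8].

## 2 Overcomplete RBM on the Stiefel manifold

For $h\in\{0,1\}^M$ and $v\in\mathbb R^N$, consider the model
$$p(h,v)=\exp\Bigl(-\frac{|v-b|^2}{2\sigma^2}+\frac1\sigma h^TWv+c^Th\Bigr)\Big/Z .$$
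We assume throughout that
$$M=N+r,\qquad W=DA,\qquad A^TA=I_N,\qquad \max_i d_i^2\le4\beta. \tag{2}$$
For $r=0$ this is the square case of [1]. For $r\ge1$, these matrices $A$ are exactly the minimizers of $\|AA^T-I_M\|_F$, so their rows are as close to orthonormal as possible.

The negative log-likelihood is $\ln Z$ plus the data average of the explicit function $|v-b|^2/2\sigma^2-\sum_i\ln(1+e^{(Wv)_i/\sigma+c_i})$. It therefore suffices to study $\ln Z$. Integration over $v$ gives
$$Z=(2\pi\sigma^2)^{N/2}\sum_h\exp\bigl(|W^Th|^2/2+(Wb/\sigma+c)^Th\bigr).$$

Write $AA^T=I_M-U^TU$, where $U\in\mathbb R^{r\times M}$ has orthonormal rows. Then $|W^Th|^2=\sum_id_i^2h_i-|UDh|^2$. After the substitution $h=(\mathbf 1+x)/2$, we find that $Z$ is an explicit factor times
$$S(B,y)=\sum_{x\in\{\pm1\}^M}\exp\bigl(-|Bx|^2/2+y^Tx\bigr),\qquad B=UD/2,\quad\|B\|^2\le\beta. \tag{3}$$
Here $y_i=\frac12\bigl(d_i^2/2+(Wb)_i/\sigma+c_i\bigr)-(B^TB\mathbf 1)_i$. Every $y$ arises from some bias $c$.

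We denote averages by $\langle\cdot\rangle$ and the operator norm by $\|\cdot\|$. Randomized algorithms must succeed with probability $2/3$. Real parameters are supplied to any requested precision, and we suppress polynomial factors in their bit length. Rounding is harmless, because $\ln S$ is Lipschitz with a constant polynomial in $M$ and $\beta$.

## 3 Analysis of likelihood evaluation

Previous studies [2, 3] established the following fact. If $0\preceq J\preceq\theta I$ with $\theta<1$, then for every $y$ the distribution proportional to $\exp(x^TJx/2+y^Tx)$ on $\{\pm1\}^M$ can be sampled within total variation $\eta$ in time $\mathrm{poly}(M,(1-\theta)^{-1},\ln\eta^{-1})$. This class is closed under fixing spins. Hence its log-partition function can be estimated within $\varepsilon$ in time $\mathrm{poly}(M,(1-\theta)^{-1},\varepsilon^{-1})$ [9].

Koehler, Lee and Risteski [5] treat an additional negative coupling by replacing it with a self-consistent field and then correcting by importance weights. We use the same starting point and evaluate the correction more sharply.

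**Proposition 1.** *There is an absolute constant $C_0$ with the following property. For every RBM satisfying (2) and every $0<\varepsilon\le1$, a randomized algorithm estimates $\ln Z$*

*(a) within $\varepsilon$, in time $e^{C_0r\Lambda(\beta)}\,\mathrm{poly}(M,\beta,1/\varepsilon)$;*

*(b) within $C_0r\Gamma(\beta)+\varepsilon$, in time $\mathrm{poly}(M,\beta,1/\varepsilon)$.*

*The same holds for $\ln S(B,y)$ with any $B\in\mathbb R^{r\times M}$ such that $r\le M$ and $\|B\|^2\le\beta$.*

We may assume $r\ge1$. Since $\beta$ is only an upper bound, we may also assume $\beta\ge1$. The proof treats $\beta\le5/4$ and $\beta>5/4$ separately.

### 3.1 Weights near the threshold

As $\theta$ approaches 1, the spins can develop large collective fluctuations. The next lemma shows that the lower tail of the energy nevertheless remains Gaussian, on a scale set by $r$ and not by $M$.

Its proof uses the auxiliary Gaussian variable of [10] and the Prékopa-Leindler approach to concentration [11, 12]. Part (a) is standard. The main point in (b) is that the quartic term of $\ln\cosh$ controls the *squared* conditional means, even in directions with no quadratic confinement.

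**Lemma 1.** *Let $V\in\mathbb R^{r\times M}$ with $\|V\|\le1$, let $0\le\theta<1$, and let $x$ have distribution $\nu(x)\propto\exp(-\theta|Vx|^2/2+y^Tx)$. Then*

*(a) $\mathrm{Cov}(Vx)\preceq I_r$;*

*(b) for every $u\in\mathbb R^r$ and $\tau\ge0$, the variable $Q=|Vx-u|^2$ satisfies*
$$\ln\langle e^{-\tau Q}\rangle\le-\tau\langle Q\rangle+784\,\tau^2(\langle Q\rangle+r). \tag{4}$$

*Proof.* Put $J=\theta(I-V^TV)$. Then $\nu(x)\propto\exp(x^TJx/2+y^Tx)$, with $0\preceq J\preceq\theta I$ and $V^TV\preceq I-J$.

Let $z$ be $J^{1/2}x$ plus an independent standard Gaussian vector, and put $w=J^{1/2}z+y$. Given $z$, the spins are independent with means $\mu_i=\tanh w_i$. The density of $z$ is $e^{-\Phi}$, where, up to an affine function of $z$,
$$\Phi(z)=\tfrac12z^T(I-J)z+\sum_i\omega(w_i),\qquad\omega(s)=\tfrac12s^2-\ln\cosh s,\qquad\omega''=\tanh^2 .$$

(a) Since $\nabla^2\Phi\succeq I-J$, the Brascamp-Lieb inequality [13] gives
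$$I+J^{1/2}\mathrm{Cov}(x)J^{1/2}=\mathrm{Cov}(z)\preceq(I-J)^{-1}.$$
For invertible $J$, this means $\mathrm{Cov}(x)\preceq(I-J)^{-1}$. For singular $J$, apply the same argument to $J+\eta I$, which defines the same $\nu$, and let $\eta\downarrow0$. Now (a) follows from $V^TV\preceq I-J$.

(b) We first average over $x$ given $z$. Maurey's theorem [11] states that, for independent $x_i\in[-1,1]$ and convex $f$ on $\mathbb R^M$,
$$\langle e^{\tilde f}\rangle\langle e^{-f}\rangle\le1,\qquad\tilde f(x)=\inf_{x'}\{f(x')+|x-x'|^2/16\}.$$
We will use the identity
$$\inf_{a'}\{\lambda|a'|^2+|a-a'|^2/K\}=\frac{\lambda|a|^2}{1+K\lambda}. \tag{5}$$
For $f=\tau Q$, it gives $\tilde f\ge\lambda Q$ with $\lambda=\tau/(1+16\tau)$, because $\|V\|\le1$. Jensen's inequality then yields
$$\langle e^{-\tau Q}\mid z\rangle\le e^{-\lambda G(z)},\qquad G(z)=\langle Q\mid z\rangle=|V\mu-u|^2+\sum_i\alpha_i(1-\mu_i^2). \tag{6}$$
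Here $\alpha_i=(V^TV)_{ii}\in[0,1]$, so $\sum_i\alpha_i^2\le r$.

Next, we bound the variation of $\mu$ by the convexity defect of $\Phi$. Primes refer to a second point $z'$. The defect is
$$\kappa(z,z')=\Phi(z)+\Phi(z')-2\Phi\Bigl(\frac{z+z'}2\Bigr)=\tfrac14(z-z')^T(I-J)(z-z')+\sum_i\kappa_0(w_i,w_i'),$$
where $\kappa_0$ is symmetric and, for $a\le b$,
$$\kappa_0(a,b)=\int_a^b\min(s-a,b-s)\tanh^2s\,ds .$$
Put $T=\max(|\tanh a|,|\tanh b|)$. By reflection, we may assume $b\ge|a|$. On the last quarter of $[a,b]$ we have $s\ge b/2$, and hence $\tanh s\ge T/2$. Therefore
$$\kappa_0(a,b)\ge T^2(b-a)^2/128 .$$

Between $a$ and $b$, the function $s-\tanh s$ changes by at most $T|b-a|$, and $\tanh^2s$ changes by at most $2T|b-a|$. In addition,
$$|V(w-w')|^2\le(z-z')^TJ^{1/2}(I-J)J^{1/2}(z-z')\le(z-z')^T(I-J)(z-z').$$
Let $T_i$ be the value of $T$ for the pair $w_i,w_i'$. Writing $\mu=w-(w-\tanh w)$, we obtain
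$$|V(\mu-\mu')|^2+\sum_i(\mu_i^2-\mu_i'^2)^2\le2|V(w-w')|^2+6\sum_iT_i^2(w_i-w_i')^2\le K\kappa(z,z') \tag{7}$$
with $K=768$.

Combine (7) with (5) and the inequality $\lambda\alpha_is+s^2/K\ge-K\lambda^2\alpha_i^2/4$. For all $z$ and $z'$, this gives
$$\lambda G(z')+\kappa(z,z')\ \ge\ g(z):=\frac{\lambda G(z)}{1+K\lambda}-\frac{K\lambda^2r}4 .$$
Equivalently,
$$e^{g(z)-\Phi(z)}\,e^{-\lambda G(z')-\Phi(z')}\le e^{-2\Phi((z+z')/2)}.$$
The Prékopa-Leindler inequality now gives $\langle e^g\rangle\langle e^{-\lambda G}\rangle\le1$. By (6), Jensen's inequality and $\langle G\rangle=\langle Q\rangle$,
$$\ln\langle e^{-\tau Q}\rangle\le-\langle g\rangle\le-\frac{\tau\langle Q\rangle}{1+784\tau}+192\tau^2r .$$
This implies (4). □

*Proof of Proposition 1 for $1\le\beta\le5/4$.* Put $V=B/\sqrt\beta$, $\theta=1-\varepsilon/(4M)$ and $\delta=\beta-\theta\in(0,1/2]$. Let $\langle\cdot\rangle_u$ refer to the distribution of Lemma 1 with field $y-\delta V^Tu$. Completing the square gives, for every $u$,
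$$S(B,y)=e^{\delta|u|^2/2}\;S(\sqrt\theta V,\,y-\delta V^Tu)\;\langle\rho\rangle_u,\qquad\rho=e^{-\delta|Vx-u|^2/2}. \tag{8}$$
By the facts quoted above, we can estimate the middle factor and sample the corresponding distribution in polynomial time.

The map $u\mapsto\langle Vx\rangle_u$ has Jacobian $-\delta\,\mathrm{Cov}_u(Vx)$. By Lemma 1(a), it is a contraction with constant $1/2$. Its fixed point has norm at most $\sqrt M$. Iterate the map from $0$ for $O(\ln M)$ steps, estimating each value within $1/10$ by sampling. With high probability, the result satisfies $|\langle Vx\rangle_u-u|\le1$, and then $\langle Q\rangle_u\le r+1\le2r$.

Lemma 1(b) and Jensen's inequality now give
$$\frac{\langle\rho^2\rangle_u}{\langle\rho\rangle_u^2}\le e^{2352\,r\delta^2},\qquad0\le\ln\langle\rho\rangle_u+\frac\delta2\langle Q\rangle_u\le588\,r\delta^2 .$$

For (a), average $\rho$ over $O(e^{2352r\delta^2}/\varepsilon^2)$ independent samples and apply Chebyshev's inequality. The total variation error of each sample is chosen so that these errors sum to at most $1/100$. For (b), replace $\ln\langle\rho\rangle_u$ by $-\delta\langle Q\rangle_u/2$. Since $Q=O(M)$, polynomially many samples suffice.

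Finally, $r\delta^2\le2r(\beta-1)^2+\varepsilon$, and both $\Lambda$ and $\Gamma$ are comparable to $(\beta-1)^2$ in this range. Rescaling $\varepsilon$ by a constant proves both claims. □

### 3.2 Large weights

For large $\beta$, the correction factor can be exponentially small in $\beta r$. We compute it deterministically, using a lattice quadrature rule built component by component as in [14].

*Proof of Proposition 1 for $\beta>5/4$.* Define
$$H(u)=|u|^2/2+\sum_i\ln\bigl(2\cosh(y-B^Tu)_i\bigr).$$
Its Hessian lies between $I$ and $(1+\beta)I$. Gradient descent therefore finds $u$ with $|\nabla H(u)|\le1$ in time $\mathrm{poly}(M,\beta)$.

Let the spins be independent with fields $y-B^Tu$. Put $X=Bx-u$ and $f(z)=\langle e^{-|X-z|^2/2}\rangle$. Then $\langle X\rangle=-\nabla H(u)$, so $\langle|X|^2\rangle\le1+\beta r\le2\beta r$. Completing the square and using Jensen's inequality, we get
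$$S(B,y)=e^{H(u)}f(0),\qquad e^{-\beta r}\le f(0)\le1. \tag{9}$$
Since $\beta=O(\Gamma(\beta))$ in this range, the estimate $H(u)$ proves (b).

For (a), we need the decay of $f$. For every $\lambda\in\mathbb R^r$, Hoeffding's lemma gives
$$f(z)\le\langle e^{|\lambda|^2/2+\lambda^T(X-z)}\rangle\le\exp\bigl((1+\beta)|\lambda|^2/2+|\lambda|-\lambda^Tz\bigr).$$
Use $|\lambda|\le(1+|\lambda|^2)/2$ and take $\lambda=z/(3\beta)$. This yields $f(z)\le2e^{-|z|^2/(6\beta)}$.

Moreover, $f(z)=\int g(\xi)e^{-i\xi^Tz}d\xi$, where
$$g(\xi)=(2\pi)^{-r/2}e^{-|\xi|^2/2}\langle e^{i\xi^TX}\rangle .$$
By independence of the spins, $g$ can be evaluated in polynomial time.

Set $R^2=4\beta(3\beta r+\ln(6/\varepsilon))$. For every shift $s$ and every $t>0$,
$$\sum_{z\in\mathbb Z^r+s}e^{-t|z|^2}\le(1+\sqrt{\pi/t})^r .$$
Taking $t=1/(4\beta^2)$ shows that each shift of $\mathbb Z^r$ has at most $P=\lceil(6/\varepsilon)(100\beta)^r\rceil$ points of norm at most $R$. Taking $t=1/(4\beta)$ shows that
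$$\sum_{z\in\mathbb Z^r+s,\ |z|>R}e^{-|z|^2/(2\beta)}\le e^{-R^2/(4\beta)+2\beta r}=\frac\varepsilon6e^{-\beta r}. \tag{10}$$

Choose a prime $p\in(P,2P]$. We construct $a\in\mathbb Z^r$ such that $a^Tk\not\equiv0\pmod p$ for all integer vectors with $0<|k|\le R$. Choose $a_1,\dots,a_r$ in order. Each such $k$ whose last nonzero coordinate is $k_j$ excludes exactly one residue for $a_j$, since $0<|k_j|\le P<p$. Fewer than $p$ residues are excluded, so a choice always remains.

Poisson summation, averaged over $p$ shifts, gives
$$\frac1p\sum_{l=0}^{p-1}\ \sum_{\xi\in\mathbb Z^r+la/p}g(\xi)=\sum_{k\in\mathbb Z^r:\ p\,\mid\,a^Tk}f(2\pi k).$$
On the right, every term other than $f(0)$ has $|k|>R$. By (10), these terms sum to at most $(\varepsilon/3)e^{-\beta r}$. On the left, discarding the terms with $|\xi|>R$ changes the value by at most $(\varepsilon/6)e^{-\beta r}$.

By (9), the remaining $O(P^2)$ terms give $f(0)$ with relative error at most $\varepsilon/2$. The total time is $(100\beta)^{2r}\mathrm{poly}(M,\beta,1/\varepsilon)$, and $\ln(100\beta)=O(\Lambda(\beta))$ in this range. □

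The ML gradient depends on the model through the moments $\langle hh^T\rangle$ [1]. Fixing a spin removes a column of $B$ and shifts $y$, so each moment is an explicit factor times a ratio of two sums of the form (3). Proposition 1(a) therefore also supplies these moments.

## 4 Construction of hard RBMs

For $\gamma_0>0$, Gap-3SAT is the following problem. Given a 3-CNF formula with $m$ clauses, distinguish the *yes* case, in which it is satisfiable, from the *no* case, in which every assignment falsifies at least $\gamma_0m$ clauses.

The PCP theorem [15] states that this problem is NP-hard for some $\gamma_0$. Gap-ETH [16, 17] is the hypothesis that, for some $\gamma_0,\eta_0>0$, no randomized algorithm solves it in time $O(e^{\eta_0m})$.

**Proposition 2.** *The following statements hold even when (2) is restricted to $D=2\sqrt\beta\,I$ and $y=0$, with $\beta$ rational.*

*(a) Under Gap-ETH, there is $c_0>0$ such that, for every fixed $\beta>1$, no randomized algorithm estimates $\ln Z$ within 1 in time $e^{c_0r\Lambda(\beta)}\mathrm{poly}(M)$.*

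*(b) There is an absolute constant $c_0'>0$ such that, for every fixed $\beta>1$, estimating $\ln Z$ within $c_0'r\Gamma(\beta)$ is NP-hard.*

*(c) Let $r(N)$ and $\beta(N)$ be polynomially bounded and computable in time $\mathrm{poly}(N)$, with $r\Lambda(\beta)/\ln N\to\infty$. Under Gap-ETH, no randomized polynomial-time algorithm estimates $\ln Z$ within 1 for these parameters.*

All three statements follow from one reduction. For large weights, it packs several equations into one, as in the classical reductions to subset sum. For small weights, it replicates spins to produce a double-well potential. This device goes back to [18] and is related to the gadgets of [7, 8]. Here the coupling must be exactly a multiple of a projection, and the number of copies must be $O((\beta-1)^{-2})$ with no logarithmic loss.

**Lemma 2.** *Given a formula with $m$ clauses and $\beta>1$, put $n=6m$. In time $\mathrm{poly}(m,\beta,(\beta-1)^{-1})$ one can construct an RBM satisfying (2) with $D=2\sqrt\beta\,I$, $y=0$ and $N\le n$, together with numbers $T$ and $G\ge n$, such that*
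$$\ln S\ge T\ \text{ in the yes case},\qquad\ln S\le T-G\ \text{ in the no case}.$$
*One can require either (i) $r\le C_1n/\Lambda(\beta)+1$ or (ii) $r\Gamma(\beta)\le C_1G$. If $\beta\le2$, then also $M\le C_1n/(\beta-1)^2$. The constant $C_1$ depends only on $\gamma_0$.*

*Proof. Step 1: a sparse linear system.* Represent truth values by $\pm1$, and introduce a reference variable $x_0$. For each clause with literals $l_1,l_2,l_3$, introduce two new variables $s,s'$ and the equation
$$l_1+l_2+l_3+s+s'-x_0=0 .$$
A global sign change lets us assume $x_0=1$. The equation is then solvable with $s,s'\in\{\pm1\}$ exactly when the clause is true.

We now apply the expander replacement of [19]. Give each of the $n$ occurrences of a variable its own copy. On the copies of each variable, impose equalities along the edges of a bounded-degree graph in which every set of $k$ vertices, with $k$ at most half of the total, has at least $k$ outgoing edges. Changing the minority copies to the majority value does not increase the number of violated equations.

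We obtain a system $Fx=0$ in $n$ variables with coefficients in $\{0,\pm1\}$. Each row and column has at most $\Delta$ nonzero entries, for an absolute constant $\Delta$. Thus $F$ has at most $\Delta n$ rows and $\|F\|\le\Delta$. Its kernel is nonzero, as one sees by taking $s=-s'=1$ in one clause and all other variables zero.

In the yes case, the system has a solution $x^*\in\{\pm1\}^n$. In the no case, every sign vector violates at least $\gamma n$ equations, where $\gamma=\gamma_0/6$. Put $\beta_1=4(\Delta+1)^2/\gamma$.

*Step 2: the case $\beta\ge\beta_1$.* Let $\ell\ge1$ be an integer with
$$G:=\frac{\beta\gamma n}{4\ell(\Delta+1)^{2\ell}}\ge n. \tag{11}$$
Split the rows of $F$ into at most $\lceil\Delta n/\ell\rceil$ groups of size at most $\ell$. Add the rows in each group with weights $1,\Delta+1,\dots,(\Delta+1)^{\ell-1}$, and call the resulting matrix $F'$. Then $\|F'\|\le(\Delta+1)^\ell$.

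For a sign vector $x$, the entries of $Fx$ are integers of absolute value at most $\Delta$. An entry of $F'x$ therefore vanishes only if all equations in its group hold.

Let the columns of $A$ be an orthonormal basis of $\ker F'$. Then $M=n$, $r=\mathrm{rank}\,F'$, and
$$S=\sum_x\exp\bigl(-\beta\,\mathrm{dist}(x,\ker F')^2/2\bigr).$$
In the yes case, $S\ge1$. In the no case,
$$\mathrm{dist}(x,\ker F')^2\ge\frac{|F'x|^2}{\|F'\|^2}\ge\frac{\gamma n}{\ell(\Delta+1)^{2\ell}},$$
so $S\le2^ne^{-2G}\le e^{-G}$. We can take $T=0$.

The largest $\ell$ allowed by (11) is at least a constant multiple of $\ln\beta\ge\Lambda(\beta)/2$. This choice gives (i). The choice $\ell=1$ gives (ii), because $r\le n$ and $\Gamma(\beta)\le\beta$.

*Step 3: the case $1<\beta<\beta_1$.* Put $\delta=\beta-1$ and $\phi(s)=\ln\cosh(\sqrt\beta s)-s^2/2$. We claim that $\phi$ has maximizers $\pm\zeta$ such that, for all real $s$,
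$$\zeta^2\ge c_2\delta,\qquad c_2\delta(|s|-\zeta)^2\le\phi(\zeta)-\phi(s)\le C_2\bigl[\delta(|s|-\zeta)^2+(|s|-\zeta)^4\bigr]. \tag{12}$$
Here $c_2\in(0,1/2]$ and $C_2$ depend only on $\beta_1$, as do the constants implied by $\asymp$ below.

To prove the claim, let
$$k(w)=\frac{\tanh\sqrt w}{\sqrt w}=\sum_{j\ge1}\frac2{w+(j-1/2)^2\pi^2}.$$
This function decreases from 1 to 0 on $[0,\infty)$. Also, $-k'$ is bounded above, and it is bounded away from zero on bounded intervals. Define $\zeta>0$ by $k(\beta\zeta^2)=1/\beta$. Then $\zeta\le\sqrt\beta$, and the mean value theorem gives $\zeta^2\asymp\delta$. Moreover,
$$\phi'(s)=\beta s\,[k(\beta s^2)-k(\beta\zeta^2)].$$
Integration gives $\phi(\zeta)-\phi(s)\asymp(s^2-\zeta^2)^2$ for $|s|\le4\sqrt{\beta_1}$, and the upper estimate holds for all $s$. With $q=|s|-\zeta$, we have
$$\zeta^2q^2\le(s^2-\zeta^2)^2\le8\zeta^2q^2+2q^4 .$$
For $|s|>4\sqrt{\beta_1}$, we use $\phi(\zeta)-\phi(s)\ge s^2/4\ge q^2/4$ instead. This proves (12).

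Let the columns of $A_0\in\mathbb R^{n\times N}$ be an orthonormal basis of $\ker F$. Form $A$ by stacking $t$ copies of $A_0/\sqrt t$, where $t\delta^2\ge1$. Then $A^TA=I_N$ and $M=tn$.

We have $|Bx|^2=\beta M-\beta|A^Tx|^2$. Writing $e^{\beta|A^Tx|^2/2}$ as a Gaussian integral and summing over $x$ gives
$$S=\delta^{-N/2}\bigl(2e^{\phi(\zeta)-\beta/2}\bigr)^M\,\mathcal I,\qquad\mathcal I=\Bigl(\frac{t\delta}{2\pi}\Bigr)^{N/2}\int_{\ker F}e^{-t\sum_{i=1}^n[\phi(\zeta)-\phi(z_i)]}\,dz. \tag{13}$$
The factor in front of $\mathcal I$ is efficiently computable.

In the yes case, write $z=\zeta x^*+\xi$. Let $\xi$ be a centered Gaussian vector on $\ker F$ with variance $1/(t\delta)$ in each direction. Its density is at most $(t\delta/2\pi)^{N/2}$, and each coordinate has variance at most $1/(t\delta)$. Since $\bigl||z_i|-\zeta\bigr|\le|\xi_i|$, Jensen's inequality and (12) give
$$\ln\mathcal I\ge-C_2t\sum_i\langle\delta\xi_i^2+\xi_i^4\rangle\ge-C_2n\Bigl(1+\frac3{t\delta^2}\Bigr)\ge-4C_2n .$$

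In the no case, (12) bounds the integrand in (13) by $\sum_{x\in\{\pm1\}^n}e^{-c_2t\delta|z-\zeta x|^2}$. Each $x$ has squared distance at least $\gamma n/\Delta^2$ from $\ker F$. Gaussian integration therefore gives
$$\mathcal I\le2^n(2c_2)^{-n/2}\exp\bigl(-c_2^2\,t\delta^2\gamma n/\Delta^2\bigr).$$

Take $t=\lceil C_3/\delta^2\rceil$, where $C_3\ge1$ is a sufficiently large constant depending only on $\gamma_0$. The two bounds on $\ln\mathcal I$ then differ by at least $G=n$. Finally, $r\le M=O(n/\delta^2)$ and $\Lambda,\Gamma\le\delta^2$, so both (i) and (ii) hold. □

*Proof of Proposition 2.* (a) By Lemma 2(i), such an algorithm would solve Gap-3SAT in time $e^{6c_0C_1m}\mathrm{poly}(m)$. This contradicts Gap-ETH if $6c_0C_1<\eta_0$.

(b) Use Lemma 2(ii) with $c_0'=1/(3C_1)$. The error is then at most $G/3$.

(c) Suppose that an algorithm runs in polynomial time. Fix a small $\eta>0$. Given a formula, set $N=\lceil e^{\eta m}\rceil$ and apply Lemma 2(i) with $\beta=\beta(N)$.

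Since $n+\Lambda=O(\ln N)$, for large $m$ we have $n\le N$ and $C_1n/\Lambda+1\le r(N)$. Also, $(\beta-1)^{-2}\le1/\Lambda\le r(N)$, so the construction takes time $\mathrm{poly}(N)$.

Append an identity block and zero rows to $A$ until it has exactly $N$ columns and $N+r(N)$ rows. This multiplies $S$ by a known factor. Gap-3SAT is thus solved in time $e^{O(\eta m)}$, with an implied constant independent of $\eta$. For small $\eta$, this contradicts Gap-ETH. □

Both bounds of Proposition 1 are therefore tight, under the respective assumptions, from the threshold $\beta=1$ to arbitrarily large weights. The same arguments sharpen the known hardness of general Ising models.

**Corollary.** *Consider $\ln\sum_{x\in\{\pm1\}^M}\exp(x^TJx/2+y^Tx)$ for symmetric $J$ with $\lambda_{\max}(J)-\lambda_{\min}(J)\le1+\delta$, where $\delta=\delta(M)\in(0,1]$ is efficiently computable.*

*(a) Let $\delta=M^{-1/2+a}$ with fixed $0<a\le1/2$. An error $O(M^{2a})$ is attainable in randomized polynomial time, and an error $cM^{2a}$ is NP-hard to attain for an absolute constant $c>0$.*

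*(b) An error $\varepsilon$ is attainable in randomized time $\mathrm{poly}(M,1/\varepsilon)$ if $\delta=O(\sqrt{\ln M/M})$. Under Gap-ETH, an error of 1 is not attainable in randomized polynomial time if $\delta=\omega(\sqrt{\ln M/M})$.*

*The lower bounds hold with $y=0$ and with $J$ a positive multiple of a projection.*

*Proof.* For the upper bounds, write $J=\lambda_{\max}I-B^TB$ and apply Proposition 1 with $r=M$.

For the lower bounds, apply Lemma 2 with $\beta=1+\delta$ and take $J=\beta AA^T$. Its log-partition function differs from $\ln S$ by a known constant. Pad $A$ with zero rows until it has $M$ rows, which is possible whenever $M\delta^2\ge C_1n$.

For (a), choose $M=\lceil(C_1n)^{1/(2a)}\rceil$. The gap is then at least $n\ge M^{2a}/(2C_1)$. For (b), choose $M=\lceil e^{\eta m}\rceil$ and argue as in Proposition 2(c). □

## 5 Conclusion and Future work

We determined how the likelihood of a Gaussian-Bernoulli RBM on the Stiefel manifold loses its tractability once $M$ exceeds $N$. If all $|d_i|\le2$, any number of hidden units can be handled in randomized polynomial time. Above this value, each additional unit multiplies the worst-case running time by $(1+(\beta-1)^2)^{\Theta(1)}$ under Gap-ETH. If the time must remain polynomial, each additional unit instead costs $\Theta((\beta-1)^2/\beta)$ nats of accuracy, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

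We have not optimized the constants, and the exact power of $\beta$ in the running time remains open. Our lower bounds concern worst-case weights on this manifold. It remains to be seen whether geodesic learning on natural data visits such weights, and whether a smaller overcomplete family can combine a cheap likelihood with useful features.

## References

[1] R. Karakida, M. Okada and S. Amari, Maximum likelihood learning of RBMs with Gaussian visible units on the Stiefel manifold. In *Proceedings of ESANN*, 2016.

[2] R. Eldan, F. Koehler and O. Zeitouni, A spectral condition for spectral gap: fast mixing in high-temperature Ising models, *Probability Theory and Related Fields*, 182:1035-1051, 2022.

[3] N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong, Entropic independence: optimal mixing of down-up random walks. In *Proceedings of STOC*, 2022.

[4] X. Chen, Z. Chen, Y. Yin and X. Zhang, Rapid mixing at the uniqueness threshold. In *Proceedings of STOC*, 2025.

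[5] F. Koehler, H. Lee and A. Risteski, Sampling approximately low-rank Ising models: MCMC meets variational methods. In *Proceedings of COLT*, 2022.

[6] D. Kunisky, Optimality of Glauber dynamics for general-purpose Ising model sampling and free energy approximation. In *Proceedings of SODA*, 2024.

[7] A. Galanis, A. Kalavasis and A. V. Kandiros, On sampling from Ising models with spectral constraints. In *Proceedings of APPROX/RANDOM*, 2024.

[8] A. Galanis, D. Štefankovič and E. Vigoda, Critical window for approximate counting in dense Ising models, *arXiv preprint*, 2603.21406, 2026.

[9] M. Jerrum, L. Valiant and V. Vazirani, Random generation of combinatorial structures from a uniform distribution, *Theoretical Computer Science*, 43:169-188, 1986.

[10] R. Bauerschmidt and T. Bodineau, A very simple proof of the LSI for high temperature spin systems, *Journal of Functional Analysis*, 276:2582-2588, 2019.

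[11] B. Maurey, Some deviation inequalities, *Geometric and Functional Analysis*, 1:188-197, 1991.

[12] S. Bobkov and M. Ledoux, From Brunn-Minkowski to Brascamp-Lieb and to logarithmic Sobolev inequalities, *Geometric and Functional Analysis*, 10:1028-1052, 2000.

[13] H. J. Brascamp and E. H. Lieb, On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, *Journal of Functional Analysis*, 22:366-389, 1976.

[14] R. Cools, F. Y. Kuo and D. Nuyens, Constructing lattice rules based on weighted degree of exactness and worst case error, *Computing*, 87:63-89, 2010.

[15] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, *Journal of the ACM*, 45:501-555, 1998.

[16] I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, *ECCC*, TR16-128, 2016.

[17] P. Manurangsi and P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs. In *Proceedings of ICALP*, 2017.

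[18] B. Simon and R. B. Griffiths, The $(\phi^4)_2$ field theory as a classical Ising model, *Communications in Mathematical Physics*, 33:145-164, 1973.

[19] C. Papadimitriou and M. Yannakakis, Optimization, approximation, and complexity classes, *Journal of Computer and System Sciences*, 43:425-440, 1991.
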